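\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Eigenvalues of a random perturbation bound the convergence of GMRES, with an application to $3\times3$ block saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preconditioners are usually judged by eigenvalues, although eigenvalues do not determine the convergence of GMRES. We show that the eigenvalues of one random perturbation give a rigorous bound. Let $H$ be any nonsingular matrix of order $N\ge2$, let $G$ be a normalized complex Gaussian matrix, and let $0<\gamma\le1/(12\|H^{-1}\|)$. With probability at least $1-\delta-2e^{-N}$, the relative residual of full GMRES for the \emph{unperturbed} matrix $H$ is, at every step and for every right-hand side, at most $9N\|H\|/(\gamma\delta)$ times the polynomial min-max value on the $N$ eigenvalues of $H+\gamma G$. Up to a factor $N$, that value is also a lower bound for worst-case GMRES on $H+\gamma G$. We further extend the superlinear bound of Beckermann and Kuijlaars to bounded sequences of nonnormal matrices that have a Brown measure and satisfy a determinant condition. Finally, for a standard $3\times3$ block model problem with mesh size $h$, we prove that GMRES with an exactly applied Schur complement free block diagonal preconditioner reaches the tolerance $\varepsilon$ in $O(h^{-2/3}\log(1/(h\varepsilon)))$ steps.
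\end{abstract}

\section{Introduction}\label{sec1}

Let $A\in\RR^{n\times n}$ be symmetric positive definite, and let $B\in\RR^{m\times n}$ and $C\in\RR^{l\times m}$ have full row rank. The $3\times3$ block saddle point system
\begin{equation}\label{sys}
\mathcal{A}u\equiv
\begin{pmatrix}A&B^T&0\\-B&0&-C^T\\0&C&0\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}=b
\end{equation}
occurs in finite element schemes for Maxwell's equations \cite{CDZ} and in quadratic programming. It is commonly solved by preconditioned GMRES \cite{SS}. Huang and Ma \cite{HM} and Xie and Li \cite{XL} built preconditioners for it from the Schur complement $BA^{-1}B^T$. Abdolmaleki, Karimi and Salkuyeh \cite{AKS} avoided that matrix by taking
\begin{equation}\label{prec}
\mathcal{M}=\diag\bigl(A,\ \alpha I+\beta BB^T,\ \alpha I+\beta CC^T\bigr),\qquad\alpha,\beta>0.
\end{equation}
They bounded the eigenvalues of $\mathcal{M}^{-1}\mathcal{A}$ and observed small iteration counts on fine meshes. As in much of the literature, their analysis ends with the eigenvalues, while the quantity of interest is the number of iterations. This paper is about the step from one to the other.

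Let $H\in\CC^{N\times N}$ have spectrum $\Lambda(H)$, and let $\Pi_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. Put
\[
R_k(H,b)=\min_{p\in\Pi_k}\frac{\|p(H)b\|}{\|b\|},\qquad
\psi_k(H)=\min_{p\in\Pi_k}\|p(H)\|,
\]
\[
\varphi_k(H)=\min_{p\in\Pi_k}\ \max_{\lambda\in\Lambda(H)}|p(\lambda)|.
\]
Then $R_k(H,b)$ is the relative residual after $k$ steps of full GMRES, in exact arithmetic, with initial residual $b$. The ideal GMRES value $\psi_k(H)$ of \cite{GT} bounds it for every $b$. For a normal matrix $\psi_k=\varphi_k$. For general matrices, Greenbaum, Pt\'ak and Strako\v{s} \cite{GPS} showed that every nonincreasing convergence curve is compatible with every set of nonzero eigenvalues.

Three general bounds are in standard use; see Embree \cite{Embree}. They are
\begin{align}
\psi_k(H)&\le\|V\|\,\|V^{-1}\|\,\varphi_k(H),\label{EV}\\
\psi_k(H)&\le c\,\min_{p\in\Pi_k}\ \max_{z\in\mathcal{F}(H)}|p(z)|,\label{FOV}\\
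\psi_k(H)&\le\frac{L_\theta}{2\pi\theta}\,\min_{p\in\Pi_k}\ \max_{\|X-H\|\le\theta}\ \max_{\lambda\in\Lambda(X)}|p(\lambda)|.\label{PSA}
\end{align}
Here $V$ is a basis of eigenvectors \cite{SS}, $\mathcal{F}(H)$ is the field of values, $c\ge1$ is an absolute constant \cite{CP}, and $L_\theta$ is the length of the boundary of the $\theta$-pseudospectrum \cite{Tref,TE}. For \eqref{sys}--\eqref{prec}, the analysis in \cite{AKS} gives no bound on the condition number of $V$. The field of values contains the origin, so \eqref{FOV} is void; Chen and Greif \cite{CG} overcome this difficulty for certain uniformly well conditioned preconditioned saddle point matrices. The bound \eqref{PSA} requires one polynomial to be small on the spectra of all nearby matrices at once. It can therefore miss the acceleration that GMRES gains by resolving individual eigenvalues.

We prove that the first minimum and maximum in \eqref{PSA} can be exchanged, at the price of a different prefactor. For every nonsingular $H$ and $0<\theta\le1/(3\|H^{-1}\|)$,
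\begin{equation}\label{swap}
\psi_k(H)\le\frac{90N\|H\|}{\theta}\ \sup_{\|X-H\|\le\theta}\ \min_{p\in\Pi_k}\ \max_{\lambda\in\Lambda(X)}|p(\lambda)|.
\end{equation}
Each polynomial now has to be small at $N$ points only. Thus any information on eigenvalues that survives small perturbations, including the \emph{number} of eigenvalues in a region, can be used as if the matrix were normal. Our main result, Theorem~\ref{main}, says more: a single complex Gaussian perturbation can replace the supremum, for all $k$ at once. Theorem~\ref{two} gives a converse. Up to polynomial factors in the residual and in the size of the perturbation, these eigenvalues determine the worst behavior of GMRES in a neighborhood of $H$. We do not claim a converse for $H$ alone.

Plotting the eigenvalues of random perturbations is an old way of picturing pseudospectra \cite{TE}. Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS}, settling a conjecture of Davies, proved that a Gaussian perturbation of any matrix has polynomially well conditioned eigenvectors. Hence \eqref{EV} is effective for the \emph{perturbed} matrix. Shah, Srivastava and Zeng \cite{SSZ} use this idea with sparse noise and run GMRES on the perturbed system. The estimates of Sifuentes, Embree and Morgan \cite{SEM}, see also \cite{CSE}, compare GMRES for two nearby matrices. They keep the same residual polynomial, which must then be bounded on a pseudospectrum. We instead change the polynomial, by an explicit division of characteristic polynomials, and control the result through a small ball estimate for random determinants. The averaging over the complex plane in our proof is a Kac--Rice argument, modeled on the area argument of \cite{BKMS}.

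Two further theorems concern superlinear convergence. Beckermann and Kuijlaars \cite{BK} bounded the error of conjugate gradients in terms of the limiting distribution of the eigenvalues. Theorem~\ref{brown} proves their bound for GMRES and bounded nonnormal sequences, with the Brown measure \cite{Brown} in place of that distribution and under their condition on the determinant. Theorem~\ref{decay} applies \eqref{swap} to matrices that have a positive semidefinite Hermitian part and differ from an orthogonal projector by a matrix with algebraically decaying singular values. On the first model problem of \cite{AKS} it gives $O(h^{-2/3}\log(1/(h\varepsilon)))$ iterations for fixed $\alpha$ and $\beta$, although the symmetrically preconditioned matrix has condition number of order $h^{-1}$.

The theorems are proved in Section~\ref{sec2}. Section~\ref{sec3} treats the model problem, and a matrix for which \eqref{swap} is almost quadratically better than all of \eqref{EV}--\eqref{PSA}. Section~\ref{sec4} concludes.

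Throughout, $N\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, and $s_1(Y)\ge\dots\ge s_N(Y)$ are the singular values of $Y$. We write $\chi_Y(z)=\det(zI-Y)$. The adjugate satisfies
\begin{equation}\label{adj}
\|\adj Y\|=s_1(Y)\cdots s_{N-1}(Y),\qquad|\det Y|=s_N(Y)\,\|\adj Y\|.
\end{equation}
We use Weyl's inequalities \cite[Section 3.3]{HJ}: $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$, and the product of the $r$ largest eigenvalue moduli of $Y$ is at most $s_1(Y)\cdots s_r(Y)$. A standard complex Gaussian variable has density $\pi^{-1}e^{-|z|^2}$. The $N\times N$ matrix $Z$ has independent standard complex Gaussian entries, and $G=Z/\sqrt N$.

\section{The new convergence bound}\label{sec2}

We need one known result on random matrices.

\begin{thm}[{\cite[Theorem II.13]{DS}}]\label{DSthm}
If an $N\times N$ matrix $Y$ has independent standard real Gaussian entries, then $\PP(\|Y\|>2\sqrt N+t)\le e^{-t^2/2}$ for $t>0$.
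\end{thm}

Write $G=(Y_1+iY_2)/\sqrt{2N}$ and take $t=\sqrt{2N}$. Since $2\sqrt2+2<5$, we get
\begin{equation}\label{normG}
\PP(\|G\|>5)\le2e^{-N}.
\end{equation}

The first lemma converts a polynomial adapted to $N$ arbitrary points into a polynomial of the same degree adapted to a given matrix.

\begin{lem}\label{transfer}
Let $X\in\CC^{N\times N}$ be nonsingular, and let $\chi$ be a monic polynomial of degree $N$ with simple nonzero roots $\lambda_1,\dots,\lambda_N$. For every $k<N$ and $p\in\Pi_k$ there is $\tilde p\in\Pi_k$ such that
\begin{equation}\label{formula}
\tilde p(X)=\frac{\chi(0)}{\chi_X(0)}\sum_{j=1}^N\frac{p(\lambda_j)}{\chi'(\lambda_j)}
\Bigl(\adj(\lambda_jI-X)-\frac{\chi_X(\lambda_j)}{\lambda_j}\,I\Bigr).
\end{equation}
\end{lem}

\begin{proof}
Put $c_j=p(\lambda_j)/\chi'(\lambda_j)$. Since $k<N$, we have $p(z)/\chi(z)=\sum_jc_j/(z-\lambda_j)$. Hence
\begin{equation}\label{Q}
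q(z):=\sum_jc_j\,\frac{\chi_X(z)-\chi_X(\lambda_j)}{z-\lambda_j}
=\frac{p(z)\chi_X(z)}{\chi(z)}-\sum_j\frac{c_j\chi_X(\lambda_j)}{z-\lambda_j}.
\end{equation}
The first expression is a polynomial and the second is $O(z^k)$ at infinity. So $\deg q\le k$; in fact $q$ is the quotient in the division of $p\chi_X$ by $\chi$.

By the Cayley--Hamilton theorem, the polynomial $(\chi_X(z)-\chi_X(\lambda))/(z-\lambda)$ takes the value $\adj(\lambda I-X)$ at $z=X$. Thus $q(X)=\sum_jc_j\adj(\lambda_jI-X)$, and
\[
\tilde p(z)=\frac{\chi(0)}{\chi_X(0)}\Bigl(q(z)-\sum_j\frac{c_j\chi_X(\lambda_j)}{\lambda_j}\Bigr)
\]
satisfies \eqref{formula}. Setting $z=0$ in \eqref{Q} gives $\tilde p(0)=1$.
\end{proof}

If $\chi=\chi_X$, the ratios $\|\adj(\lambda_jI-X)\|/|\chi'(\lambda_j)|$ are the condition numbers of the eigenvalues of $X$, and they can be arbitrarily large. We shall show that they are moderate when $\chi$ comes from a random perturbation of $X$, although the adjugate is still that of the unperturbed matrix. The reason is the following estimate.

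\begin{lem}\label{ball}
Let $Y\in\CC^{N\times N}$ and $\eta,t>0$, and put $m_j=\max\{s_j(Y),\eta\}$. Then
\[
\PP\bigl(|\det(Y+\eta Z)|<t\bigr)\le\frac{t^2}{\eta^2\,(m_1\cdots m_{N-1})^2}.
\]
\end{lem}

\begin{proof}
By the unitary invariance of $Z$ we may assume $Y=\diag(s_1,\dots,s_N)$, where $s_j=s_j(Y)$. The columns of $Y+\eta Z$ are then the independent vectors $y_j=s_je_j+\eta z_j$. Let $v^2$ be the Gram determinant of $y_1,\dots,y_{N-1}$. By the Cauchy--Binet formula, $v^2$ is the sum of the squared moduli of the cofactors of the last column. So, given $y_1,\dots,y_{N-1}$, the determinant is a complex Gaussian variable with variance $\eta^2v^2$, whose density is at most $1/(\pi\eta^2v^2)$. It remains to prove
\begin{equation}\label{gram}
\EE\,v^{-2}\le(m_1\cdots m_{N-1})^{-2}.
\end{equation}

The function $\|x\|^{-2}$ is the Newtonian kernel of $\RR^4=\CC^2$. By Newton's theorem, the mean of $\|c+x\|^{-2}$ over the sphere $\|x\|=\rho$ equals $\max\{\|c\|,\rho\}^{-2}$. A standard Gaussian vector $g\in\CC^2$ is spherically symmetric, and $\EE\|g\|^{-2}=\int_0^\infty s^{-1}\,se^{-s}\,ds=1$. Therefore
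\begin{equation}\label{newton}
\EE\,\|c+\eta g\|^{-2}\le\max\{\|c\|,\eta\}^{-2},\qquad c\in\CC^2.
\end{equation}

Now replace $y_j$ by the fixed vector $m_je_j$, successively for $j=1,\dots,N-1$. We claim that no replacement decreases $\EE\,v^{-2}$. At step $j$, condition on the other $N-2$ vectors. They are almost surely linearly independent. Let $v_0^2$ be their Gram determinant, and let $P$ be the orthogonal projector onto their orthogonal complement, which has complex dimension two. Then $v=v_0\|Py_j\|$. By \eqref{newton} and $\|Pe_j\|\le1$, the conditional mean of $v^{-2}$ is at most
\[
v_0^{-2}\max\{s_j\|Pe_j\|,\eta\}^{-2}\le v_0^{-2}\,\|P(m_je_j)\|^{-2}.
\]
The right-hand side is the value of $v^{-2}$ after the replacement, which proves the claim. After the last step $v=m_1\cdots m_{N-1}$, and \eqref{gram} follows.
\end{proof}

\begin{thm}\label{main}
Let $H\in\CC^{N\times N}$ be nonsingular, $0<\gamma\le s_N(H)/12$ and $0<\delta<1$. With probability at least $1-\delta-2e^{-N}$ we have $\|G\|\le5$ and
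\begin{equation}\label{mainbound}
\psi_k(X)\le\frac{9N\|H\|}{\gamma\delta}\ \varphi_k(H+\gamma G),
\end{equation}
simultaneously for all $k\ge0$ and all $X$ with $\|X-H\|\le\gamma N^{-3/2}$. In particular, \eqref{mainbound} then holds for $X=H$.
\end{thm}

\begin{proof}
Write $\sigma=s_N(H)$, $\eta=\gamma/\sqrt N$ and $H_\gamma=H+\gamma G=H+\eta Z$. Let $\chi$ be the characteristic polynomial of $H_\gamma$. Its roots $\lambda_j$ are almost surely simple and nonzero. Let $D$ be the disk $|z|<\rho$, where $\rho=\frac32\|H\|$, and define
\[
a(z)=\prod_{j=1}^{N-1}\max\{s_j(zI-H),\eta\},\qquad
\Gamma=\sum_{\lambda_j\in D}\frac{a(\lambda_j)}{|\chi'(\lambda_j)|},\qquad
\Delta=\frac{|\det H_\gamma|}{|\det H|}.
\]

We first estimate $\Gamma$. As $t\to0$, the component of $\{|\chi|<t\}$ containing $\lambda_j$ shrinks to $\lambda_j$ and has area $(1+o(1))\pi t^2/|\chi'(\lambda_j)|^2$. Since $a$ is continuous,
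\[
\sum_{\lambda_j\in D}\frac{a(\lambda_j)^2}{|\chi'(\lambda_j)|^2}
\le\liminf_{t\to0}\frac1{\pi t^2}\int_Da(z)^2\,\mathbf 1_{\{|\chi(z)|<t\}}\,d^2z.
\]
Lemma~\ref{ball} gives $\PP(|\chi(z)|<t)\le t^2/(\eta a(z))^2$ for every $z$. By the theorems of Fatou and Tonelli, the sum on the left has mean at most $\rho^2/\eta^2$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{Gam}
\EE\,\Gamma^2\le N\rho^2/\eta^2=N^2\rho^2/\gamma^2.
\end{equation}

Next we estimate $\Delta$. By unitary invariance it has the law of $|\det(I+\eta\Sigma^{-1}Z)|$, where $\Sigma=\diag(s_j(H))$. Expand this determinant as the sum of the principal minors of $\eta\Sigma^{-1}Z$. A minor of order $i$ consists of $i!$ monomials in the entries of $Z$, and all the monomials that occur are orthonormal random variables. Hence
\begin{equation}\label{Del}
\EE\,\Delta^2\le\sum_{i=0}^N\binom Ni\,i!\,\Bigl(\frac\eta\sigma\Bigr)^{2i}
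\le\sum_{i\ge0}\Bigl(\frac\gamma\sigma\Bigr)^{2i}\le\frac{144}{143}.
\end{equation}
By \eqref{Gam} and \eqref{Del}, $\EE(\Delta\Gamma)\le1.51\,N\|H\|/\gamma$. So, by Markov's inequality and \eqref{normG}, with probability at least $1-\delta-2e^{-N}$,
\begin{equation}\label{event}
\|G\|\le5\qquad\text{and}\qquad\Delta\Gamma\le\frac{1.51\,N\|H\|}{\gamma\delta}.
\end{equation}

The rest is deterministic. Assume \eqref{event} and $\|X-H\|\le\gamma N^{-3/2}=\eta/N$. Every root of $\chi$ satisfies
\[
7\gamma\le\sigma-5\gamma\le|\lambda_j|\le\|H\|+5\gamma<\rho .
\]
Since $s_N(\lambda_jI-X)\le\|H_\gamma-X\|\le6\gamma\le|\lambda_j|$, it follows from \eqref{adj} that
\[
\frac{|\chi_X(\lambda_j)|}{|\lambda_j|}\le\|\adj(\lambda_jI-X)\|
\le\prod_{i=1}^{N-1}\Bigl(s_i(\lambda_jI-H)+\frac\eta N\Bigr)\le e\,a(\lambda_j).
\]
Moreover, $|\det X|\ge(1-\frac1{12N})^N|\det H|\ge\frac{11}{12}|\det H|$. For $k<N$, apply Lemma~\ref{transfer} to a polynomial that attains $\varphi_k(H_\gamma)$. We obtain
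\[
\psi_k(X)\le\|\tilde p(X)\|\le\tfrac{12}{11}\,\Delta\cdot2e\,\Gamma\cdot\varphi_k(H_\gamma).
\]
This gives \eqref{mainbound}, because $\frac{12}{11}\cdot2e\cdot1.51<9$. For $k\ge N$ we have $\psi_k(X)=0$.
\end{proof}

To state the deterministic form and its converse, define
\[
W_k(H,\theta)=\sup_{\|X-H\|\le\theta}\ \sup_{b\ne0}R_k(X,b),\qquad
\Phi_k(H,\theta)=\sup_{\|X-H\|\le\theta}\varphi_k(X).
\]
The first number is the worst GMRES residual near $H$. The second involves eigenvalues only.

\begin{thm}\label{two}
Let $H\in\CC^{N\times N}$ be nonsingular and $0<\theta\le s_N(H)/3$. For every $k\ge0$, inequality \eqref{swap} holds, and
\[
\frac{\theta}{90N\|H\|}\ W_k\Bigl(H,\frac{\theta}{5N^{3/2}}\Bigr)\le\Phi_k(H,\theta)\le N\,W_k(H,\theta).
\]
\end{thm}

\begin{proof}
Take $\gamma=\theta/5$ and $\delta=1/2$ in Theorem~\ref{main}. Its event has probability at least $\frac12-2e^{-2}>0$, and on that event $\varphi_k(H+\gamma G)\le\Phi_k(H,\theta)$. This proves \eqref{swap} and the left inequality.

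The right inequality is elementary. Given any $X$, choose a unit left eigenvector $y_j$ for each distinct eigenvalue $\lambda_j$. If $b$ is uniformly distributed on the unit sphere of $\CC^N$, then
\[
\PP\bigl(|y_j^*b|<1/N\bigr)=1-(1-N^{-2})^{N-1}<1/N.
\]
So some unit vector $b$ has $|y_j^*b|\ge1/N$ for all $j$. For every polynomial $p$ we then have $\|p(X)b\|\ge|y_j^*p(X)b|\ge|p(\lambda_j)|/N$. Hence $\varphi_k(X)\le N\,R_k(X,b)$.
\end{proof}

The last argument also applies to $X=H+\gamma G$. On the event of Theorem~\ref{main}, one sample therefore satisfies, for all $k$,
\[
\frac{\gamma\delta}{9N\|H\|}\,W_k(H,\gamma N^{-3/2})\le\varphi_k(H+\gamma G)\le N\,W_k(H,5\gamma).
\]

The uniformity in $X$ covers sufficiently accurate inexact solves. Suppose that flexible GMRES returns $Hv_j+f_j$ in place of $Hv_j$, where $H=\mathcal{A}\mathcal{M}^{-1}$ and $v_j$ is the $j$th Arnoldi vector. In the absence of breakdown, its residuals are those of exact GMRES for $X=H+\sum_jf_jv_j^*$; see \cite{SiSz}. So \eqref{mainbound} bounds them as long as $\sum_j\|f_j\|^2\le\gamma^2N^{-3}$, however the errors $f_j$ are chosen.

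We turn to sequences of matrices. Here the bound \eqref{adj} on the adjugate can be used without a random perturbation. For a compactly supported positive measure $\mu$ on $\CC$, write $V_\mu(z)=\int\log|z-\zeta|\,d\mu(\zeta)$. Let $(H_N)$ be a sequence of $N\times N$ matrices with $\sup_N\|H_N\|<\infty$. We say that a compactly supported probability measure $\mu$ is its \emph{Brown measure} if, for almost every $z$, the empirical distribution of the singular values of $zI-H_N$ converges weakly to a measure $m_z$ with
\[
\int\log s\,dm_z(s)=V_\mu(z).
\]
For nonnormal matrices, $\mu$ need not be the limiting distribution of the eigenvalues.

\begin{thm}\label{brown}
Let $(H_N)$ be a bounded sequence with Brown measure $\mu$, and assume that $N^{-1}\log|\det H_N|\to V_\mu(0)>-\infty$. Let $k_N/N\to t\in(0,1)$. Then, for every positive measure $\nu\le\mu$ of total mass $t$,
\begin{equation}\label{BKbound}
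\limsup_{N\to\infty}\frac1N\log\psi_{k_N}(H_N)
\le\max_{z\in\supp(\mu-\nu)}\int\log\Bigl|1-\frac z\zeta\Bigr|\,d\nu(\zeta).
\end{equation}
\end{thm}

\begin{proof}
Fix a large $N$ and write $H=H_N$ and $k=k_N$. The number $\psi_k(H)$ is the distance from $I$ to the span of $H,\dots,H^k$. By the Hahn--Banach theorem, there is a linear functional $\ell$ of norm at most one with $\ell(I)=\psi_k(H)$ and $\ell(H^j)=0$ for $1\le j\le k$. Consider the polynomial
\[
q_N(z)=\ell\bigl(H\adj(zI-H)\bigr).
\]
At infinity, $q_N(z)/\chi_H(z)=\sum_{j\ge1}\ell(H^j)z^{-j}=O(z^{-k-1})$. Thus
\[
\deg q_N\le N-k-1,\qquad|q_N(0)|=\psi_k(H)\,|\det H|.
\]
By \eqref{adj}, for every $\eta>0$,
\begin{equation}\label{qbound}
|q_N(z)|\le\frac{\|H\|}{\eta}\prod_{j=1}^N\bigl(s_j(zI-H)+\eta\bigr).
\end{equation}

The functions $u_N=N^{-1}\log|q_N|$ are subharmonic and locally uniformly bounded above; we allow the constant $-\infty$ as a subharmonic function. Let $u$ be the upper semicontinuous regularization of $\limsup u_N$. It is subharmonic, and it equals $\limsup u_N$ almost everywhere \cite[Section 3.4]{Ransford}. Letting $N\to\infty$ and then $\eta\to0$ in \eqref{qbound} gives $u\le V_\mu$ almost everywhere. Averaging over small disks extends this to every point. The degree bound and the maximum modulus principle give $u(z)\le(1-t)\log|z|+O(1)$ for $|z|>1$.

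Put $S=\supp(\mu-\nu)$ and $M=\max_SV_\nu$. The right-hand side of \eqref{BKbound} is $M-V_\nu(0)$. If $0\in S$, this is nonnegative and there is nothing to prove, so let $0\notin S$. On $\CC\setminus S$ the function $u-V_{\mu-\nu}$ is subharmonic, is bounded above near infinity, and is at most $V_\nu$. Since $V_\nu$ is upper semicontinuous, its upper limits at the points of $S$ are at most $M$. The maximum principle on the Riemann sphere gives $u(0)-V_{\mu-\nu}(0)\le M$. Therefore the left-hand side of \eqref{BKbound} is at most $u(0)-V_\mu(0)\le M-V_\nu(0)$.
\end{proof}

For Hermitian positive definite matrices, with $\nu$ the constrained equilibrium measure, \eqref{BKbound} is the bound of \cite{BK}. A nonnormal case is given by the Toeplitz matrices of a continuous symbol $f$ that does not vanish on the unit circle and has winding number zero. By the Avram--Parter theorem, their Brown measure is the distribution of the values of $f$ on the circle. Their inverses are bounded for large $N$, so the same theorem gives the determinant condition. See \cite{BS} for both facts. Hence \eqref{BKbound} holds with a measure carried by the symbol curve, wherever the exact eigenvalues lie.

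Our last theorem is designed for the preconditioner \eqref{prec}. Its proof treats outlying eigenvalues by separate factors, an idea that is classical for conjugate gradients \cite{AL}. Inequality \eqref{swap} makes it available without any knowledge of eigenvectors.

\begin{thm}\label{decay}
For $a>0$ and $L\ge1$ there is a constant $c=c(a,L)$ with the following property. Let $H=P+S\in\CC^{N\times N}$ be nonsingular, where $P$ is an orthogonal projector, possibly zero. Let $K\ge1$ and suppose that
\[
H+H^*\succeq0,\qquad s_j(S)\le Lj^{-a}\quad(1\le j\le N),\qquad\|H^{-1}\|\le K.
\]
Then, for $0<\varepsilon<1$, we have $\psi_k(H)\le\varepsilon$ whenever
\[
k\ge c\,K^{1/(1+a)}\log(NK/\varepsilon).
\]
\end{thm}

\begin{proof}
Put $\theta=\min\{N^{-a},1/(64K^2)\}$ and let $\|X-H\|\le\theta$. Every eigenvalue $\lambda$ of $X$ satisfies
\begin{equation}\label{loc}
|\lambda|\ge\frac1{2K},\qquad\re\lambda\ge-\theta\ge-\frac{|\lambda|^2}{16}.
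\end{equation}

We first count the outliers. The matrix $S'=X-P$ has $s_j(S')\le2Lj^{-a}$, and $X^2-X=(X-I)S'+S'P$. Hence $s_{2j-1}(X^2-X)\le8L^2j^{-a}$, and so $s_j(X^2-X)\le8L^2(2/j)^a$. Define
\[
r=\lceil c_0K^{1/(1+a)}\rceil,\qquad\tau=16L^2(2e/r)^a,
\]
where $c_0=c_0(a,L)$ is so large that $\tau\le1/16$ and $\tau K\le r$ for all $K\ge1$. By Weyl's product inequality and $r!\ge(r/e)^r$, fewer than $r$ eigenvalues of $X$ have $|\lambda(\lambda-1)|>\tau/2$. One of $|\lambda|$ and $|\lambda-1|$ is always at least $1/2$. So the set $\mathcal{O}$ of eigenvalues with $|\lambda|>\tau$ and $|\lambda-1|>\tau$ has fewer than $r$ elements.

Next consider $\omega(w)=(1-w)(1+w^2)$ on the set
\[
\Omega=\{w:\ |w|\le1/2,\ \re w\ge-|w|^2/16\}.
\]
With $x=\re w$,
\begin{align*}
|\omega(w)|^2&=(1-2x+|w|^2)(1+4x^2-2|w|^2+|w|^4)\\
&\le\exp(-2x+4x^2-|w|^2+|w|^4).
\end{align*}
On $\Omega$ both $-2x+4x^2$ and $|w|^4$ are at most $|w|^2/4$. Also $1-\omega(w)=w(1-w+w^2)$. Therefore
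\begin{equation}\label{om}
|\omega(w)|\le e^{-|w|^2/4},\qquad|1-\omega(w)|\ge|w|/4\qquad(w\in\Omega).
\end{equation}

With $w=z/(2\tau)$, set
\[
p(z)=\omega(z)^{648r}\cdot\omega(w)^{16r}\cdot\prod_{\lambda\in\mathcal{O}}\Bigl(1-\frac{z^2}{\lambda^2}\Bigr)\cdot\frac1{64r}\sum_{i=0}^{64r-1}\omega(w)^i .
\]
Then $p\in\Pi_{2186r}$ and $p$ vanishes on $\mathcal{O}$. We show that $|p(z)|\le1/2$ at every other eigenvalue $z$ of $X$.

\smallskip\noindent\textbf{Case I:} $|z|\le\tau$. By \eqref{loc} and $2\tau\le1$, both $z$ and $w$ lie in $\Omega$, and $|w|\ge1/(4\tau K)\ge1/(4r)$. By \eqref{om}, the moduli of the four factors of $p(z)$ are at most
\[
1,\qquad e^{-4r|w|^2},\qquad e^{r|z|^2/\tau^2}=e^{4r|w|^2},\qquad\frac{2}{64r\,|w|/4}\le\frac12,
\]
respectively.

\smallskip\noindent\textbf{Case II:} $|z-1|\le\tau$. Now $|\omega(z)|\le4\tau\le\tau^{1/2}$ and $|\omega(w)|\le4\tau^{-3}\le\tau^{-4}$. For $\lambda\in\mathcal{O}$ we have $|1-z^2/\lambda^2|\le\tau^{-3}$. Hence $|p(z)|\le\tau^{(324-64-3-256)r}=\tau^r\le1/2$.

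\smallskip
Taking powers of $p$ gives $\varphi_k(X)\le2^{-\lfloor k/(2186r)\rfloor}$. The polynomial depends on $X$, but this bound does not. Since $\theta\le s_N(H)/3$ and $\|H\|\le2L$, inequality \eqref{swap} yields
\[
\psi_k(H)\le\frac{180NL}{\theta}\,2^{-\lfloor k/(2186r)\rfloor},
\]
and the theorem follows.
\end{proof}

\section{Examples}\label{sec3}

Both examples are treated analytically. No new computations are reported.

\begin{ex}\label{ex1}
We take the first test problem of \cite{AKS}, which comes from \cite{HM}. Let $h=1/(n_0+1)$, and define the $n_0\times n_0$ matrices
\[
T=h^{-2}\,\mathrm{tridiag}(-1,2,-1),\qquad F=h^{-1}\,\mathrm{tridiag}(0,1,-1),
\]
and $E=\diag(1,n_0+1,\dots,n_0^2-n_0+1)$. The blocks of \eqref{sys} are
\[
A=I_2\otimes(I\otimes T+T\otimes I),\qquad B=\begin{pmatrix}I\otimes F&F\otimes I\end{pmatrix},\qquad C=E\otimes F,
\]
so that $N=4n_0^2$. We prove the following statement.

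\smallskip\noindent
\emph{Fix $\alpha,\beta>0$ and apply the preconditioner \eqref{prec} exactly, on the left or on the right. For every right-hand side and $0<\varepsilon<1$, full GMRES reduces the Euclidean norm of its residual by the factor $\varepsilon$ within}
\begin{equation}\label{count}
O\bigl(h^{-2/3}\log(1/(h\varepsilon))\bigr)
\end{equation}
\emph{steps. The implied constant depends only on $\alpha$ and $\beta$.}

\smallskip
Write $M_2=\alpha I+\beta BB^T$ and $M_3=\alpha I+\beta CC^T$. Then
\[
H=\mathcal{M}^{-1/2}\mathcal{A}\mathcal{M}^{-1/2}
=\begin{pmatrix}I&\hat B^T&0\\-\hat B&0&-\hat C^T\\0&\hat C&0\end{pmatrix},
\qquad
\begin{aligned}\hat B&=M_2^{-1/2}BA^{-1/2},\\ \hat C&=M_3^{-1/2}CM_2^{-1/2}.\end{aligned}
\]
Thus $H=P+S$ with $P=\diag(I,0,0)$ and $S$ skew-symmetric, and $H+H^T\succeq0$.

The $i$th smallest singular value of $F$ is
\begin{equation}\label{svF}
\frac2h\sin\frac{(2i-1)\pi}{4n_0+2}\ge\frac2h\cdot\frac{2i-1}{2n_0+1}\ge i .
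\end{equation}
Hence $BB^T=I\otimes FF^T+FF^T\otimes I$ has at most $t$ eigenvalues in $[0,t]$. Its $j$th smallest eigenvalue is therefore at least $j$, and $s_j(M_2^{-1/2})\le(\beta j)^{-1/2}$. From $F^TF\preceq T$ we get $B^TB\preceq2A$, so $\|BA^{-1/2}\|^2\le2$. Also $\|C^TM_3^{-1/2}\|^2\le1/\beta$. Now $S=U-U^T$, where the only nonzero block row of $U$ is the second one,
\[
-M_2^{-1/2}\begin{pmatrix}BA^{-1/2}&0&C^TM_3^{-1/2}\end{pmatrix}.
\]
It follows that $s_{2j-1}(S)\le2(2+1/\beta)^{1/2}(\beta j)^{-1/2}$. So $s_j(S)\le Lj^{-1/2}$, with $L$ depending only on $\beta$.

Next we bound $H^{-1}$. The matrix $C$ is square, and $\|C^{-1}\|\le1$ by \eqref{svF}. Thus $Q=C^{-1}M_3^{1/2}$ satisfies $\beta I\preceq QQ^T\preceq(\alpha+\beta)I$. Since $h^{-2}\le\|BB^T\|\le8h^{-2}$, the norm of $\hat C^{-1}=M_2^{1/2}Q$ is of exact order $h^{-1}$. On the other hand, $Y=\hat B^T\hat C^{-1}=A^{-1/2}B^TQ$ has norm $O(1)$. The solution of the system with matrix $H$ and right-hand side blocks $b_1,b_2,b_3$ is
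\[
x=b_1-Yb_3,\qquad y=\hat C^{-1}b_3,\qquad z=-\hat C^{-T}b_2-Y^Tx .
\]
Hence $\|H^{-1}\|$ is of exact order $h^{-1}$.

Theorem~\ref{decay} therefore applies with $a=1/2$ and $K=O(h^{-1})$. The matrices $\mathcal{M}^{-1}\mathcal{A}$ and $\mathcal{A}\mathcal{M}^{-1}$ are similar to $H$ through $\mathcal{M}^{\pm1/2}$. We have $\|\mathcal{M}^{-1}\|=O(1)$ and $\|\mathcal{M}\|=O(h^{-6})$, so their values $\psi_k$ are $O(h^{-3})\,\psi_k(H)$. This factor is absorbed by the logarithm, and \eqref{count} is proved.

For comparison, normal matrices with spectrum in a half-plane can require a number of steps proportional to the condition number \cite{CEMMU}, which here is of order $h^{-1}$. The full GMRES counts reported in \cite{AKS}, for one right-hand side and $n_0=16,32,64,128,256$, are $109,75,54,60,74$. The bound \eqref{count} shows that growth slower than $h^{-1}$ persists for all right-hand sides as $h\to0$. Its constant is far too large to predict those counts, and we do not claim that the exponent $2/3$ is optimal for this problem.
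\end{ex}

\begin{ex}\label{ex2}
Let $N\ge4$, and let $H$ be the upper triangular matrix whose entries on and above the diagonal all equal one. Let $\mathbf 1$ be the vector of ones. Then $H+H^T=I+\mathbf 1\mathbf 1^T$ and $H^{-1}=\mathrm{tridiag}(0,1,-1)$. By \eqref{svF} with $n_0=N$, we have $s_j(H)\le(N+1)/j$. Theorem~\ref{decay} applies to $H/N$ with $P=0$, $a=1$, $L=2$ and $K=2N$. Since $\psi_k$ is invariant under scaling,
\[
\psi_k(H)\le1/N\qquad\text{for some }k=O(\sqrt N\log N).
\]
We show that, for large $N$, none of \eqref{EV}--\eqref{PSA} gives this accuracy for any $k<N$.

The matrix $H$ is not diagonalizable, so \eqref{EV} does not apply. For the other two bounds we use two facts. First, by the maximum modulus principle, every $p\in\Pi_k$ has maximum modulus at least $(\rho/|z_0|)^k$ on a disk with center $z_0$ and radius $\rho<|z_0|$. Second, for $w\ne1$ the vector $x_w=(1,w,\dots,w^{N-1})^T$ satisfies
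\begin{equation}\label{xw}
(H-zI)x_w=-z\,w^N\mathbf 1,\qquad z=\frac1{1-w}.
\end{equation}

For $w=e^{\pm2\pi i/N}$ we have $x_w^*\mathbf 1=0$. So $\mathcal{F}(H)$ contains the points $\frac12\pm\frac i2\cot\frac\pi N$. It also contains $\mathbf 1^TH\mathbf 1/N=(N+1)/2$. Since $\cot(\pi/N)\ge N/4$, the triangle with these vertices contains the disk with center $\frac12+\frac N{12}$ and radius $\frac N{12}$. As $\mathcal{F}(H)$ is convex, the right-hand side of \eqref{FOV} is at least $(1+6/N)^{-k}\ge e^{-6}$ for $k<N$.

Given any $\theta>0$, choose $t\in(0,1)$ with $\theta=\sqrt N\,t^N/(1-t)$. By \eqref{xw}, the $\theta$-pseudospectrum contains the image of $|w|\le t$ under $w\mapsto1/(1-w)$. This is the disk with center $1/(1-t^2)$ and radius $t/(1-t^2)$, and $L_\theta$ is at least its circumference. So, for $k<N$, the right-hand side of \eqref{PSA} is at least
\[
\frac{t^{k+1}}{(1-t^2)\,\theta}=\frac{t^{k+1-N}}{(1+t)\sqrt N}\ge\frac1{2\sqrt N}.
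\]
Exchanging the minimum and the maximum thus lowers the guaranteed number of steps from $N$ to $O(\sqrt N\log N)$.
\end{ex}

\section{Conclusion}\label{sec4}

With high probability, the eigenvalues of one small complex Gaussian perturbation of a nonsingular matrix bound the whole convergence curve of full GMRES for the matrix itself. The loss is a factor proportional to the dimension and to the reciprocal of the relative size of the perturbation. The same eigenvalues bound from below the worst convergence in a neighborhood of the matrix. An eigenvalue analysis of a preconditioner therefore becomes a convergence proof once it is shown to survive small perturbations. We have carried this out for the preconditioner \eqref{prec} on a standard model problem, and we have extended the bound of Beckermann and Kuijlaars to bounded nonnormal sequences that have a Brown measure and satisfy their determinant condition. We have not determined the best powers of $N$ in Theorem~\ref{main}, or whether real or sparse perturbations suffice.

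\end{document}
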